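# Constant-Factor Approximation for Node-Connectivity Network Design with Bounded-Hop Shortcuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the node-connectivity survivable network design problem in undirected graphs with arbitrary non-negative costs and arbitrary requirements. We show that its strong hardness of approximation disappears when the solution may use shortcuts of bounded length. A shortcut joins the ends of a path with at most $h$ edges, costs as much as that path, and does not use the path's inner nodes. For an absolute constant $h$, we give a deterministic polynomial-time algorithm that meets every requirement in full using such shortcuts. Its cost is $O(1)$ times the value of the standard linear programming relaxation without shortcuts.

Consequently, the original problem has an $O(\beta^{13})$-approximation algorithm on complete graphs whose costs satisfy $c(u,v)\le\beta\,(c(u,w)+c(w,v))$, where $\beta\ge1$. This is a constant factor for every fixed power of a metric, including squared Euclidean distances in any dimension. A polynomial dependence on $\beta$ is necessary unless P = NP.

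## 1 Introduction

In the *node-connectivity survivable network design problem* (NC-SNDP), the input is a simple undirected graph $G=(V,E)$ on $n$ nodes, non-negative edge costs $c$, and an integer requirement $r_{s,t}\ge 0$ for each pair of nodes. A simple graph on $V$ is *feasible* if it has $r_{s,t}$ openly disjoint $s,t$-paths for every pair $s,t$. We assume that $G$ is feasible, and we seek a cheapest feasible subgraph. Let OPT denote its cost and $r_{\max}$ the largest requirement. Let $z^*\le\mathrm{OPT}$ be the value of the standard linear programming (LP) relaxation, which is recalled in Section 2.

The edge-connectivity version has a 2-approximation algorithm [14]. In contrast, NC-SNDP cannot be approximated within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms [16]. Cheriyan and Vetta [8] found that metric costs remove much of this difficulty: they obtained a ratio of $O(\log r_{\max})$ on complete graphs obeying the triangle inequality.

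A metric lets the designer replace any path, however long, by one edge at no extra cost. The algorithm of [8] uses this freedom when it shortcuts doubled trees, and its lower bounds use it to split off all non-terminals. The freedom is lost if connections have a limited range, or if cost grows faster than distance. We ask how much of it is needed. The answer is that it suffices to shortcut paths with a *constant number of edges*. No other assumption on the graph or on the costs is required, and the approximation factor is a constant.

An *$h$-link* is a pair $uv$ of distinct nodes that are joined in $G$ by a path with at most $h$ edges. Its cost $c^h(u,v)$ is the least cost of such a path. In a graph $H$ made of $h$-links, each link is an ordinary edge, and disjointness of paths refers to $H$ alone. Thus a link survives the failure of the nodes that it bypasses. Each link is paid for separately, even when the underlying paths overlap.

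**Theorem 1** *Let $h=5832$. There is a deterministic polynomial-time algorithm that, for any instance of NC-SNDP, computes a feasible graph $H$ made of $h$-links with $c^h(H)\le O(1)\cdot z^*\le O(1)\cdot\mathrm{OPT}$. Here $z^*$ and $\mathrm{OPT}$ refer to $G$ without shortcuts, and the constant is absolute.*

Costs on a complete graph are *$\beta$-metric* if $c(u,v)\le\beta\,(c(u,w)+c(w,v))$ for all distinct $u,v,w$. For $p\ge1$, the $p$-th power of a metric is $2^{p-1}$-metric. With such costs every link can be bought as an edge, so Theorem 1 yields an approximation algorithm in the usual sense.

**Corollary 2** *For $\beta\ge1$, there is a polynomial-time algorithm for NC-SNDP on complete graphs with $\beta$-metric costs that finds a feasible subgraph of cost $O(\beta^{13})\cdot z^*$.*

**Corollary 3** *Let $V$ be a finite metric space, and suppose that the requirements can be met by edges of length at most $L$ with total length $\Lambda$. Given $L$, we can meet them in polynomial time by edges of length $O(L)$ with total length $O(\Lambda)$.*

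The guarantee of Corollary 2 is best possible apart from the exponent.

**Theorem 4** *There is an $\epsilon>0$ such that, for every sufficiently large constant $\beta$, it is NP-hard to approximate NC-SNDP with $\beta$-metric costs within $\beta^{\epsilon}$.*

**Remarks:** At $\beta=1$, Corollary 2 replaces the logarithmic guarantee of [8] by a constant. The case $\beta>1$ is different in kind. The lower bounds of [8] hold even for simple graphs with edge-disjoint paths. Under squared distances on a line, however, $k$ openly disjoint paths can cost $\sqrt{k}/2$ times as much as $k$ edge-disjoint paths (see Appendix 1). So no lower bound of that type can prove Corollary 2.

Our constants are large and have not been optimised. Theorem 1 fails for $h=1$ unless P = NP. We do not know whether it holds for $h=2$.

### Previous work

Fleischer, Jain and Williamson [12] extended Jain's iterative rounding [14] to *element connectivity*, where paths may share terminals but no other nodes; see also [7]. Chuzhoy and Khanna [9] reduced NC-SNDP to many instances of element connectivity and obtained the ratio $O(r_{\max}^3\log n)$. Our algorithm solves a single such instance. Belgi and Nutov [4] recently gave a constant factor, with arbitrary costs, for the special case where all pairs of nodes have the same requirement. For general requirements, Chakraborty, Chuzhoy and Khanna [6] proved hardness within $r_{\max}^{\Omega(1)}$, building on [16]. Theorem 4 is an adaptation of these reductions. Nutov [17] surveys the area.

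For metric costs, the main earlier results are those of Khuller and Raghavachari [15] on spanning subgraphs and of Cheriyan and Vetta [8]. We take from [8] the lower bound given by the cheapest edges at each terminal, the choice of active terminals with disjoint balls, and the idea of attaching the other terminals to the neighbours of an active one. David and Nutov [10] gave the ratio $2\beta/(1-\beta)$ for $\beta<1$. For $\beta>1$ we know of no earlier guarantee for NC-SNDP beyond those for arbitrary costs.

The idea of handling a relaxed triangle inequality by working in a bounded power of a cheap graph comes from work on the traveling salesman problem [3, 5]. The use of expanders as sparse fault-tolerant networks is also classical; see [2].

Section 2 collects the tools and outlines the method. Section 3 gives the algorithm and proves Theorem 1, using an LP estimate that is established in Section 4. Section 5 proves the corollaries and Theorem 4.

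## 2 Preliminaries and an overview of the algorithm

The LP relaxation has a variable $0\le x_e\le1$ for each $e\in E$ and minimises $\sum_e c_ex_e$. It requires, for every pair $s,t$, an $s,t$-flow of value $r_{s,t}$ with capacity $x_e$ on each edge $e$ and capacity one on each node other than $s,t$. We fix an optimal solution $x^*$, which is used only in the analysis.

For $w\ge0$, let $N^i_w(v)$ be the set of nodes reachable from $v$ by a path of $G$ with at most $i$ edges, each of cost at most $w$. It contains $v$. Let $d_i(u,v)$ be the least $w\ge0$ with $u\in N^i_w(v)$, or $\infty$ if there is none. These values are computable in polynomial time, are non-increasing in $i$, and satisfy
$$d_{i+j}(u,v')\le\max\{d_i(u,v),\,d_j(v,v')\}.\tag{1}$$
We write $d_i(H)$ for the sum of $d_i$ over the links of $H$. Since $c^h\le h\,d_h$, it suffices to find a feasible $H$ with $d_h(H)=O(z^*)$.

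We need three tools. The first is a standard property of expanders.

**Proposition 5** *For any node set $U$ we can construct in polynomial time a graph $Q(U)$ on $U$, with degrees bounded by an absolute constant, such that for every node set $X$ a largest component of $Q(U)-X$ misses at most $2|X\cap U|$ nodes of $U$.*

**Proof:** There is a constant $\eta>0$ such that, for every size of $U$, one can construct a bounded-degree graph $Q_0$ on $U$ in which each set $A$ with $|A|\le|U|/2$ has at least $\eta|A|$ neighbours outside $A$ (see [1]; for small $U$ use a clique). Choose a constant $m$ with $(1+\eta)^m\ge4$. Let $Q(U)$ join the nodes at distance at most $2m$ in $Q_0$.

We may assume $X\subseteq U$. Split the components of $Q(U)-X$ into two groups, with node sets $A$ and $A'$. The balls of radius $m$ around $A$ and $A'$ in $Q_0$ are disjoint, so one of them, say the ball around $A$, has at most $|U|/2$ nodes. This ball has at least $4|A|$ nodes and lies in $A\cup X$. Hence in every such split, one group has at most $|X|/3$ nodes.

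Suppose that more than $|X|$ nodes of $U-X$ lie outside a largest component. Then that component, and so every component, has at most $|X|/3$ nodes. Collect components until their total size first exceeds $|X|/3$. Both resulting groups have more than $|X|/3$ nodes, a contradiction. ■

We denote the node set of such a largest component by $\mathrm{main}(U,X)$. It is empty if $U\subseteq X$.

**Proposition 6** *Let $s\neq t$ be nodes of a graph. Suppose that $s$ is equal or adjacent to every node of a set $\Gamma$, and $t$ is equal or adjacent to every node of a set $\Gamma'$. If there are $j$ pairwise node-disjoint paths from $\Gamma$ to $\Gamma'$ (one-node paths allowed), then there are $j-1$ openly disjoint $s,t$-paths.*

**Proof:** Each path that avoids $s$ and $t$ extends to an $s,t$-path. This suffices unless $s$ and $t$ lie on two different paths. In that case, follow the path containing $s$ from $s$ to its end in $\Gamma'$, and then step to $t$. ■

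The third tool is element connectivity. Consider a graph with edge costs on a node set $W=V\cup Y$, where the nodes of $Y$ are called *hubs* and no two hubs are adjacent. Requirements are given for pairs of hubs. Paths are *element-disjoint* if they share no edge and no node of $V$.

A *setpair* $\mathbf S=(S,S^*)$ is a pair of disjoint subsets of $W$ whose union contains $Y$. Its *boundary* is $\partial\mathbf S=W-S-S^*\subseteq V$. A pair of nodes *crosses* $\mathbf S$ if one is in $S$ and the other is in $S^*$, and $\delta(\mathbf S)$ is the set of crossing edges. Let $\rho(\mathbf S)$ be the largest requirement of a crossing pair of hubs, or zero if there is none. Put $f(\mathbf S)=\rho(\mathbf S)-|\partial\mathbf S|$. The relaxation is
$$P_{el}:\qquad\min\sum_e \mathrm{cost}(e)\,x_e\quad\text{subject to}\quad x(\delta(\mathbf S))\ge f(\mathbf S)\ \ \forall\,\mathbf S,\qquad x\ge0.$$

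**Theorem 7 (Fleischer, Jain and Williamson [12])** *If $P_{el}$ is feasible, then in polynomial time one can find a subgraph that has the required number of element-disjoint paths for every pair of hubs and costs at most twice the value of $P_{el}$.*

The LP in [12] also has the constraints $x\le1$. They are redundant here, because truncating a feasible $x$ at one keeps it feasible. To check a setpair crossed by a truncated edge, move an end of that edge that lies in $V$ into the boundary. This lowers $f$ by one and the truncated left-hand side by at least one, so induction on the number of truncated crossing edges applies.

**Overview.** We attach each terminal to a large set of nearby nodes, called a *core*. We give each core an artificial hub, connect the hubs by Theorem 7, and then replace each hub by an expander on its core. There are three obstacles.

- An expander may double the effect of a set of failures, and these losses could add up if cores overlapped. We therefore make the cores disjoint, simultaneously for all sizes of requirement.
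- To absorb the remaining loss, we ask for about twice the connectivity between hubs. The graph $G$ need not have this connectivity. Section 4 shows that links provide it at cost $O(z^*)$.
- A core needs several times more nodes than the requirement, and a terminal may be unable to pay for reaching them. Such a terminal has only a constant number of groups of terminals to reach, and we join it to them by matchings.

## 3 The algorithm for arbitrary costs

A pair $s,t$ with $r_{s,t}\ge1$ is a *demand pair*. Its *class* is the power of two $K$ with $K/2\le r_{s,t}<K$. A *terminal* is a node together with a class in which that node has a demand pair. One node may thus give several terminals. We name a terminal by its node and write $K_s$ for its class, or $K$ when this is clear. The ends of a demand pair are viewed as terminals of the pair's class.

For a terminal $s$, let $k_s$ be its largest requirement within its class. Let $c_s(1)\le c_s(2)\le\cdots$ be the costs of the edges at $s$, and let $c_s(0)=0$. Define
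$$\sigma_s=\sum_{i=1}^{k_s}c_s(i),\qquad \mu_s=c_s(\lceil K/4\rceil),\qquad B_s=N^1_{\mu_s}(s).$$
We use the following facts.

(i) $|B_s|>K/4$ and $K\mu_s\le4\sigma_s$. The second inequality holds because at least $K/4$ terms of $\sigma_s$ are at least $\mu_s$.

(ii) If $w<\mu_s$, then the edges at $s$ of cost greater than $w$ have total $x^*$-value at least $K/4$. Indeed, the total value at $s$ is at least $K/2$, and fewer than $K/4$ edges at $s$ cost at most $w$.

(iii) $\sum_s\sigma_s\le6z^*$, where the sum is over all terminals. To see this, let $r_v$ be the largest requirement at a node $v$. The values $k_s$ of the terminals at $v$ sum to at most $3r_v$. Hence their values $\sigma_s$ sum to at most three times the cost of the $r_v$ cheapest edges at $v$. That cost is at most $\sum_{e\ni v}c_ex^*_e$.

The algorithm starts with $H=(V,\emptyset)$. Whenever it adds links, it omits loops and duplicates.

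**(1) [CHOOSE ACTIVE TERMINALS]**
In each class, scan the terminals by non-decreasing $\mu_s$. If $B_s$ is disjoint from the balls of the active terminals already chosen in this class, make $s$ *active* and set $p(s)=s$. Otherwise, let $p(s)$ be one of those active terminals whose ball meets $B_s$. In both cases,
$$\mu_{p(s)}\le\mu_s\qquad\text{and}\qquad d_2(s,p(s))\le\mu_s.\tag{2}$$

**(2) [ATTACH EVERY TERMINAL TO A LIST]**
For each active terminal $a$, list the nodes of $V$ as $a_1,a_2,\ldots$ by non-decreasing $d_3(a,\cdot)$. Put
$$\Gamma_j(a)=\{a_1,\dots,a_j\},\qquad q_a=\max\{k_s+1:\ p(s)=a\},\qquad \tau_a=\sum_{i=1}^{q_a}d_3(a,a_i).$$
Note that $q_a\le K_a$. Link every terminal $s$ to all nodes of $\Gamma_{k_s+1}(p(s))$.

**(3) [CLASSIFY PAIRS OF ACTIVE TERMINALS]**
Distinct active terminals $a,b$ are *partners* if $a=p(s)$ and $b=p(t)$ for some demand pair $s,t$. Partners have the same class. Define
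$$\ell(a,b)=\max\{\mu_a,\ \mu_b,\ d_{40}(a,b)\},\qquad \omega_a=\min\{w\ge\mu_a:\ |N^{81}_w(a)|\ge9K_a\}.$$
Either value may be infinite. Partners $a,b$ form a *near pair* if $\ell(a,b)<\max\{\omega_a,\omega_b\}$, and a *far pair* otherwise. A terminal is *far* if it belongs to some far pair. Proposition 8 will show that $\omega_a$ is finite for every far terminal $a$.

**(4) [MATCH THE LISTS OF NEAR PAIRS]**
For each near pair $a,b$ and for $j=1,\ldots,\min\{q_a,q_b\}$, add to $H$ a perfect matching $M_j$ between $\Gamma_j(a)-\Gamma_j(b)$ and $\Gamma_j(b)-\Gamma_j(a)$. Start from $M_0=\emptyset$. To form $M_j$, keep the links of $M_{j-1}$ whose ends are still in these two sets, and match the remaining nodes.

Each $j$ needs at most one new link. Indeed, the only possible unmatched node on the first side is $a_j$ or, if $a_j\in\Gamma_{j-1}(b)$, the former mate of $a_j$. The second side is symmetric.

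**(5) [GIVE EACH FAR TERMINAL A RESERVOIR]**
For each far terminal $a$, choose a set $U_a\subseteq N^{81}_{\omega_a}(a)-\Gamma_{q_a}(a)$ of exactly $8K_a$ nodes, called its *reservoir*. Add $Q(U_a)$ to $H$. Link each node of $\Gamma_{q_a}(a)$ to two nodes of $U_a$, using $2q_a$ distinct nodes of $U_a$. Different reservoirs may overlap.

**(6) [EXTRACT DISJOINT CORES]**
Scan the far terminals of all classes together, by non-increasing class. When $a$ is scanned, call a node of $U_a$ *old* if it lies in an earlier reservoir.

(a) If at most half of $U_a$ is old, the other nodes of $U_a$ form a new *core* $Z$. Add $Q(Z)$ to $H$ and set $Z(a)=Z$.

(b) Otherwise, among the earlier terminals whose reservoirs meet $U_a$, choose $a'$ with the smallest $\omega_{a'}$. Choose any injection $\phi:U_a\to U_{a'}$, add the links $u\phi(u)$, and set $Z(a)=Z(a')$.

The cores are pairwise disjoint, and $|Z(a)|\ge4K_a$. Let $H_0$ denote the graph built so far.

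**(7) [CONNECT THE CORES]**
Form an element-connectivity instance on $V$ together with one new hub for each core. Join each hub to all nodes of its core by edges of cost zero. Include every $h$-link $uv$ as an edge of cost $d_h(u,v)$. For each far pair $a,b$ of class $K$ with $Z(a)\ne Z(b)$, require $2K$ paths between the hubs of $Z(a)$ and $Z(b)$. If several far pairs give the same two hubs, take the largest value. Apply Theorem 7, add the chosen $h$-links to $H$, and output $H$.

The analysis begins with a lower bound that pays for steps (4)–(6). For an active terminal $a$, put
$$\theta_a=\max_{b}\ \min\{\omega_a,\ \ell(a,b)\},$$
where $b$ ranges over the partners of $a$. If there is no partner, put $\theta_a=\mu_a$. Then $\theta_a\ge\mu_a$ always. Also, $\theta_a=\omega_a$ for a far terminal, and $\ell(a,b)\le\max\{\theta_a,\theta_b\}$ for a near pair.

**Proposition 8** *The sum of $K_a\theta_a$ over all active terminals is $O(z^*)$.*

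**Proof:** Fix $w\ge0$. Call an edge *expensive* if its cost exceeds $w$, and let $\xi(w)$ be the total $x^*$-value of the expensive edges. Call an active terminal $a$ *open* if $\mu_a\le w<\theta_a$. We claim that
$$\sum_{a\text{ open}}K_a\le592\,\xi(w).\tag{3}$$
Since $\int_0^\infty\xi(w)\,dw=z^*$, integrating (3) gives $\sum_aK_a(\theta_a-\mu_a)\le592z^*$. Facts (i) and (iii) give $\sum_aK_a\mu_a\le24z^*$, so the proposition follows.

Let $a$ be open, with class $K$. Then $|N^{81}_w(a)|<9K$, and $a$ has a partner $b$ with $\ell(a,b)>w$. Choose a demand pair $s,t$ with $p(s)=a$ and $p(t)=b$.

First consider the open terminals for which $\mu_s>w$. Those whose terminal $s$ is located at a given node $v$ have distinct classes. By (ii), each of these classes is at most four times the $x^*$-value of the expensive edges at $v$. The classes are powers of two, so their sum is at most eight times that value. Summing over $v$, these terminals contribute at most $16\,\xi(w)$ to (3).

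Now suppose $\mu_s\le w$, so that $s\in N^2_w(a)$. We show that the expensive edges with an end in $N^{38}_w(a)$ have $x^*$-value at least $K/4$.

- Suppose $t\in N^{38}_w(a)$. If $\mu_t\le w$, then (1) and (2) give $\ell(a,b)\le w$, which is false. So $\mu_t>w$, and (ii) applies to $t$.
- Suppose $t\notin N^{38}_w(a)$. One of the 36 layers $N^i_w(a)-N^{i-1}_w(a)$, $3\le i\le38$, has fewer than $K/4$ nodes. It contains neither $s$ nor $t$. Every $s,t$-path leaves $N^{i-1}_w(a)$, either into this layer or by an expensive edge. The $s,t$-flow has value at least $K/2$, and less than $K/4$ of it passes through the layer. The rest uses expensive edges with an end in $N^{38}_w(a)$.

It remains to bound the number of open terminals $a$ for which $N^{38}_w(a)$ contains a given node. Among them choose one, $a$, of smallest class $K$. Each of them, say $a'$, has $B_{a'}\subseteq N^{77}_w(a)$, a set of fewer than $9K$ nodes. The active balls of class $K'$ are disjoint and have more than $K'/4$ nodes each, so fewer than $36K/K'$ of these terminals have class $K'$. Summing over $K'=K,2K,\ldots$ gives fewer than 72 terminals.

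Thus each expensive edge is counted at most $2\cdot72$ times, and the terminals with $\mu_s\le w$ contribute at most $576\,\xi(w)$. This proves (3). ■

**Proposition 9** *$d_{324}(H_0)=O(z^*)$.*

**Proof:** *Step (2).* Let $a=p(s)$ and $i\le k_s+1$. The node $s$ and its $i-1$ nearest neighbours are $i$ nodes with $d_3(a,\cdot)\le\max\{\mu_s,c_s(i-1)\}$. So this quantity bounds $d_3(a,a_i)$, and by (1) it also bounds $d_5(s,a_i)$. Its sum over $i$ is at most $K\mu_s+\sigma_s\le5\sigma_s$. Hence step (2) costs at most $30z^*$, and also $\sum_a\tau_a\le30z^*$.

*Step (4).* A link $uv$ of $M_j$ has
$$d_{46}(u,v)\le\max\{d_3(a,a_j),\ \ell(a,b),\ d_3(b,b_j)\}.$$
So the near pair $a,b$ costs at most $(\tau_a+K\theta_a)+(\tau_b+K\theta_b)$. It suffices to show that each $a$ is in fewer than 72 near pairs.

Consider the partners $b$ with $\ell(a,b)<\omega_a$, and let $w$ be the largest of their values $\ell(a,b)$. Their disjoint balls lie in $N^{41}_w(a)$, which has fewer than $9K$ nodes. So there are fewer than 36 of them.

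Next consider the partners $b$ with $\ell(a,b)<\omega_b$, and let $b'$ attain the largest value $w=\ell(a,b')$ among them. Their balls lie in $N^{81}_w(b')$, which has fewer than $9K$ nodes because $\mu_{b'}\le w<\omega_{b'}$. Again there are fewer than 36.

*Steps (5) and (6a).* Any two nodes of $U_a$ have $d_{162}\le\omega_a$. A link from $a_i$ to $U_a$ has $d_{84}\le\max\{d_3(a,a_i),\omega_a\}$. So the far terminal $a$ costs $O(\tau_a+K_a\omega_a)$, and $\omega_a=\theta_a$.

*Step (6b).* Since $U_a$ meets $U_{a'}$, each link has $d_{324}\le\omega_a+\omega_{a'}$. The value $\omega_{a'}$ may be much larger than $\omega_a$, so we charge it to earlier reservoirs. For an old node $u\in U_a$, let $\pi(a,u)$ be the *last* terminal scanned before $a$ whose reservoir contains $u$. By the choice of $a'$,
$$|U_a|\,\omega_{a'}\le2\sum_{u\in U_a\text{ old}}\omega_{\pi(a,u)}.$$
The map $(a,u)\mapsto(\pi(a,u),u)$ is injective. Therefore step (6b) costs at most $3\sum_{a\text{ far}}|U_a|\omega_a=24\sum_{a\text{ far}}K_a\theta_a$.

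By Proposition 8, all of these totals are $O(z^*)$. ■

The next proposition shows that no connectivity is lost between a list and its core.

**Proposition 10** *Let $a$ be a far terminal of class $K$, let $j\le q_a$, and let $X\subseteq V$ with $|X|<j$. Then $|\mathrm{main}(Z(a),X)|>2K$, and the component of $H_0-X$ that contains $\mathrm{main}(Z(a),X)$ meets $\Gamma_j(a)$.*

**Proof:** The size bound follows from $|Z(a)|\ge4K$ and $|X|<K$.

Let $m=|\Gamma_j(a)-X|\ge1$. The reservoir $U_a$ is disjoint from $\Gamma_j(a)$, so $|X\cap U_a|\le m-1$. Thus $\mathrm{main}(U_a,X)$ misses at most $2m-2$ nodes of $U_a$. The $m$ surviving nodes of $\Gamma_j(a)$ have $2m$ distinct neighbours in $U_a$, so one of them is adjacent to $\mathrm{main}(U_a,X)$.

Now follow the choices of step (6b) from $a$ to the terminal that created $Z(a)$. Every reservoir on the way has at least $8K$ nodes. For consecutive reservoirs $U,U'$, at most $4|X|<|U|$ nodes $u\in U$ have $u\notin\mathrm{main}(U,X)$ or $\phi(u)\notin\mathrm{main}(U',X)$. So the two main sets intersect or are joined by a link.

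The last reservoir $U$ contains $Z(a)$. Since $|Z(a)|>4|X|$, the sets $\mathrm{main}(U,X)$ and $\mathrm{main}(Z(a),X)$ intersect. ■

**Proposition 11** *The LP $P_{el}$ of the instance in step (7) is feasible and has value $O(z^*)$.*

We prove this in Section 4.

**Proof of Theorem 1:** All steps take deterministic polynomial time. Propositions 9 and 11 and Theorem 7 give $d_h(H)=O(z^*)$. Hence $H$ consists of $h$-links and $c^h(H)=O(z^*)$.

Consider a demand pair $s,t$ of class $K$. Put $j=r_{s,t}+1$, $a=p(s)$ and $b=p(t)$, so that $j\le\min\{q_a,q_b\}\le K$. By step (2) and Proposition 6, it suffices to find $j$ node-disjoint paths from $\Gamma_j(a)$ to $\Gamma_j(b)$. If $a=b$, use one-node paths. If $a,b$ is a near pair, use $M_j$ together with the nodes common to both sets.

Let $a,b$ be a far pair. By Menger's theorem, we must show that for every $X\subseteq V$ with $|X|<j$, the graph $H-X$ has a path from $\Gamma_j(a)$ to $\Gamma_j(b)$. By Proposition 10, it suffices to connect $\mathrm{main}(Z(a),X)$ to $\mathrm{main}(Z(b),X)$. We may assume $Z(a)\ne Z(b)$. Let
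$$X'=X\cup\bigcup_{\text{cores }Z}\big(Z-\mathrm{main}(Z,X)\big).$$
The cores are disjoint, so Proposition 5 gives $|X'|\le2|X|<2K$. One of the $2K$ element-disjoint paths between the two hubs therefore avoids $X'$.

Whenever this path passes through the hub of a core $Z$, the preceding and following nodes both lie in $\mathrm{main}(Z,X)$. Replace the hub by a path between them in $Q(Z)-X$. After deleting the two end hubs, we obtain a walk in $H-X$ from $\mathrm{main}(Z(a),X)$ to $\mathrm{main}(Z(b),X)$. ■

## 4 The cost of connecting the cores

For a single demand pair, extra connectivity can be obtained by skipping nodes along its paths. For many pairs this may be too expensive, since their paths can run through a shared edge in many different ways. We work with the dual LP instead, where only a laminar family of setpairs has to be considered.

We may assume that there is at least one core. The dual of $P_{el}$ maximises $\sum_{\mathbf S}f(\mathbf S)y_{\mathbf S}$ over $y\ge0$. For each edge, the total $y$-value of the setpairs that it crosses must be at most its cost.

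Write $\mathbf S\preceq\mathbf T$ if $S\subseteq T$ and $S^*\supseteq T^*$. A family of setpairs is *laminar* if any two incomparable members $\mathbf S,\mathbf T$ satisfy $S\subseteq T^*$ and $T\subseteq S^*$. The following is a standard uncrossing argument (compare [7, 12]).

**Proposition 12** *For every rational feasible dual solution there is another, of no smaller value, that is rational and is supported on a laminar family of setpairs with $f>0$.*

**Proof:** Define
$$\psi(\mathbf S)=|S||W-S|+|S^*||W-S^*|+|S||S^*|.$$
The feasible solutions with the same $\sum y_{\mathbf S}$ and no smaller value form a rational polytope. Take a vertex $y$ of it that minimises $\sum\psi(\mathbf S)y_{\mathbf S}$. Reversing a setpair, that is, exchanging its sides, changes none of $f$, $\psi$ and $\delta$.

Let $\mathbf S,\mathbf T$ be in the support. Their *corners* are $(S\cap T,\,S^*\cup T^*)$ and $(S\cup T,\,S^*\cap T^*)$. The corners have the same total boundary size as $\mathbf S$ and $\mathbf T$, and no pair of nodes crosses more of the corners than of $\mathbf S,\mathbf T$.

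As a function of the set of hubs on the first side, $\rho$ is symmetric and satisfies [13]
$$\rho(A)+\rho(A')\le\max\{\rho(A\cap A')+\rho(A\cup A'),\ \rho(A-A')+\rho(A'-A)\}.$$
So, after reversing $\mathbf T$ if necessary, the sum of $f$ over the corners is at least $f(\mathbf S)+f(\mathbf T)$. Moving a small amount of weight from $\mathbf S,\mathbf T$ to the corners then stays within the polytope.

This move increases none of the three terms of $\psi$. One of the first two terms strictly decreases, unless $S,T$ are comparable by inclusion and so are $S^*,T^*$. In that remaining case, if $\mathbf S,\mathbf T$ are incomparable, then up to symmetry $S\subsetneq T$ and $S^*\subsetneq T^*$, and the third term strictly decreases. By minimality, any two members of the support are therefore comparable after possibly reversing one of them.

Fix a hub, and orient every member so that this hub is on its second side. Two members that are now incomparable satisfy $\mathbf S\preceq(T^*,T)$, because the fixed hub rules out $T^*\subseteq S$. So the support is laminar. Finally, discard the members with $f\le0$. ■

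Fix such a solution $y$. Choose $\varepsilon>0$ so that all its entries are integer multiples of $\varepsilon$. Regard $y$ as a laminar multiset $\mathcal L$ whose members each have weight $\varepsilon$, and extend $\preceq$ by ordering the copies of each setpair linearly.

Let $\hat G$ be the multigraph on $V$ formed by $G$ and $H_0$. An edge $e$ of $G$ has $\hat c_e=c_e$ and $\hat x_e=x^*_e$. A link $e=uv$ of $H_0$ has $\hat c_e=d_{324}(u,v)$ and $\hat x_e=1$. By Proposition 9,
$$\sum_e\hat c_e\hat x_e=O(z^*).\tag{4}$$
Define $\hat d_i$ from $(\hat G,\hat c)$ in the way that $d_i$ was defined from $(G,c)$. Since $h=18\cdot324$, we have $d_h\le\hat d_{18}$. By dual feasibility, the members of $\mathcal L$ crossed by a pair $u,v\in V$ have total weight at most $\hat d_{18}(u,v)$.

One edge of $\hat G$ can lie close to many unrelated members of $\mathcal L$. The next proposition places layers inside each boundary so that no edge is charged too often.

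**Proposition 13** *For each $\mathbf S\in\mathcal L$ there are sets*
$$S\cap V=R_0(\mathbf S)\subseteq R_1(\mathbf S)\subseteq\cdots\subseteq R_{10}(\mathbf S)\subseteq V-S^*$$
*with the following property. For $0\le i\le9$, let $D_i(\mathbf S)$ be the set of edges of $\hat G$ between $R_i(\mathbf S)$ and $V-R_{i+1}(\mathbf S)$. Then for every edge $e$ and every $i$, the members $\mathbf S$ with $e\in D_i(\mathbf S)$ have total weight at most $2\hat c_e$.*

**Proof:** For $u\in S\cap V$, let $\mathrm{depth}(u,\mathbf S)$ be the total weight of the members $\mathbf T\preceq\mathbf S$ with $u\in T$. It is at least $\varepsilon$. If $v\in S^*\cap V$, then the pair $u,v$ crosses all these members, so
$$\mathrm{depth}(u,\mathbf S)\le\hat d_{18}(u,v).\tag{5}$$
Define
$$R_i(\mathbf S)=\{v\in V:\ \hat d_i(u,v)<\mathrm{depth}(u,\mathbf S)\text{ for some }u\in S\cap V\},$$
and call such a node $u$ a *witness* for $v$. These sets increase with $i$, and $R_0(\mathbf S)=S\cap V$. By (5), $R_{10}(\mathbf S)$ avoids $S^*$.

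Fix $v$ and $i\le9$. We claim that the members $\mathbf S$ with $v\in R_i(\mathbf S)$ form a chain. Suppose that two of them, $\mathbf S$ and $\mathbf T$, are incomparable, with witnesses $u$ and $u'$. By laminarity, $u'\in S^*$ and $u\in T^*$. Applying (5) twice gives
$$\max\{\mathrm{depth}(u,\mathbf S),\,\mathrm{depth}(u',\mathbf T)\}\le\hat d_{18}(u,u')\le\max\{\hat d_i(u,v),\,\hat d_i(u',v)\}.$$
This contradicts the definition of a witness.

Now let $e=vv'$. The members with $v\in R_i(\mathbf S)$ and $v'\notin R_{i+1}(\mathbf S)$ form a chain $\mathbf S_1\prec\cdots\prec\mathbf S_m$. Suppose $m\ge1$, and let $u$ be a witness for $v\in R_i(\mathbf S_1)$. Then $u$ is on the first side of all $m$ members. Since $v'\notin R_{i+1}(\mathbf S_m)$,
$$m\varepsilon\le\mathrm{depth}(u,\mathbf S_m)\le\hat d_{i+1}(u,v')\le\max\{\hat d_i(u,v),\ \hat c_e\}.$$
But $\hat d_i(u,v)<\mathrm{depth}(u,\mathbf S_1)\le\mathrm{depth}(u,\mathbf S_m)$, so the maximum equals $\hat c_e$. Thus $m\varepsilon\le\hat c_e$. Exchanging $v$ and $v'$ accounts for the factor of two. ■

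**Proposition 14** *Every $\mathbf S\in\mathcal L$ has an index $i$ with $\hat x(D_i(\mathbf S))\ge f(\mathbf S)/8$.*

**Proof:** Since $f(\mathbf S)>0$, there is a far pair $a,b$ of some class $K$ such that the hub of $Z(a)$ is in $S$, the hub of $Z(b)$ is in $S^*$, and $f(\mathbf S)=2K-|\partial\mathbf S|$. In particular $|\partial\mathbf S|<2K$. By dual feasibility no edge of cost zero crosses $\mathbf S$, so $Z(a)$ avoids $S^*$ and $Z(b)$ avoids $S$. Choose a demand pair $s,t$ with $p(s)=a$ and $p(t)=b$. Below we omit the argument $\mathbf S$ from $R_i$ and $D_i$.

The ten layers $R_{i+1}-R_i$ are disjoint subsets of $\partial\mathbf S$, and at least eight of them contain neither $s$ nor $t$. One of these, $L=R_{i+1}-R_i$, has fewer than $K/4$ nodes. We show that $\hat x(D_i)\ge K/4$, which suffices. Suppose otherwise.

Let $X$ consist of $L$ and one end, different from $s$, of each link of $H_0$ in $D_i$. Then $s\notin X$ and $|X|<K/2\le r_{s,t}$. Moreover, no link of $H_0-X$ has exactly one end in $R_i$. Apply Proposition 10 with $j=r_{s,t}+1$. Together with step (2), it shows that $s$ is connected in $H_0-X$ to more than $2K$ nodes of $Z(a)$. These nodes avoid $S^*$ and cannot all lie in $\partial\mathbf S$. So one of them lies in $S\cap V\subseteq R_i$, and hence $s\in R_i$.

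Repeat this argument for $t$, choosing the ends of the links to be different from $t$. It shows that $t$ is connected to a node of $S^*\cap V$, which lies outside $R_i$. So $t\notin R_i$, and since $t\notin L$, we have $t\notin R_{i+1}$.

Every $s,t$-path of $G$ therefore has an inner node in $L$ or an edge in $D_i$. The flow supported by $x^*$ gives
$$r_{s,t}\le|L|+\hat x(D_i)<K/2,$$
a contradiction. ■

**Proof of Proposition 11:** By Propositions 13 and 14 and by (4), the value of $y$ is
$$\sum_{\mathbf S\in\mathcal L}\varepsilon f(\mathbf S)\ \le\ 8\sum_{i=0}^{9}\sum_{\mathbf S\in\mathcal L}\varepsilon\,\hat x(D_i(\mathbf S))\ \le\ 160\sum_e\hat c_e\hat x_e\ =\ O(z^*).$$
By Proposition 12, the same bound holds for every rational feasible dual solution. The dual is feasible, since $y=0$ is a solution. By LP duality, $P_{el}$ is feasible and has value $O(z^*)$. ■

## 5 Relaxed triangle inequalities and limited range

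**Proof of Corollary 2:** If a $u,v$-path $P$ has at most $2^i$ edges, then $c(u,v)\le\beta^ic(P)$. This follows by halving the path and using induction. Since $h\le2^{13}$, every link satisfies $c(u,v)\le\beta^{13}c^h(u,v)$. As $G$ is complete, the graph $H$ of Theorem 1 is a feasible subgraph of $G$, and its cost is $O(\beta^{13})z^*$. ■

**Proof of Corollary 3:** Apply Theorem 1 to the graph of all pairs at distance at most $L$, with the distances as costs. The length of a link $uv$ is at most $c^h(u,v)$, which is at most $hL$. ■

For Theorem 4 we use the following form of Label Cover. There is a $\gamma>0$ such that, for every fixed integer $m\ge1$, the problem below is NP-hard.

The input is a $D$-regular bipartite graph $J$ on $N$ nodes, where $D=15^m$. Each node has at most $7^m$ possible labels. Each edge $uv$, with $u$ on the left, has a map from the labels of $u$ to those of $v$. A labelling *satisfies* the edge if this map sends the label of $u$ to the label of $v$. We must distinguish the case where some labelling satisfies all edges from the case where none satisfies more than a $2^{-\gamma m}$ fraction.

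This is Raz's parallel repetition theorem [18] applied to Feige's 3SAT-5 [11]. The degrees are equalised by taking $3^m$ copies of each left node and $5^m$ copies of each right node.

**Proof of Theorem 4:** The construction uses the padding technique of [16, 6]. For each node $v$ of $J$, create a set $C_v$ consisting of $v$ and one node $(v,\alpha)$ for each label $\alpha$. For each edge $e=uv$, create nodes $s_e,t_e$, and put $I_e=\{s_e,t_e\}\cup C_u\cup C_v$. Let $\Pi_e$ be the union of

- the sets $C_w$, where $w\notin\{u,v\}$ is adjacent in $J$ to $u$ or $v$, and
- the sets $\{s_{e'},t_{e'}\}$, where $e'\ne e$ has an end equal or adjacent to an end of $e$.

Then $\Pi_e\cap I_e=\emptyset$ and $|\Pi_e|\le8D^2$. The pair $s_e,t_e$ has requirement $|\Pi_e|+1$, and there are no other requirements.

Put $M=10D^3$. There are three edge costs.

- For each $e=uv$, the following edges cost 1: the edges $s_eu$ and $t_ev$; all edges from $s_e$ and $t_e$ to $\Pi_e$; and the edges $(u,\alpha)(v,\alpha')$ where the map of $e$ sends $\alpha$ to $\alpha'$. There are at most $20D^2\cdot DN/2=MN$ such edges in total.
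- The *label edges*, which join $v$ to $(v,\alpha)$, cost $M$.
- All other pairs are *heavy edges* and cost $4DM$.

All costs lie in $[1,40D^4]$, so they are $20D^4$-metric. Every non-heavy edge leaving $I_e$ ends in $\Pi_e$.

Suppose that a labelling satisfies all edges. Buy its label edges and all edges of cost 1. Each pair $s_e,t_e$ has $|\Pi_e|$ paths of length two and one more path inside $I_e$. Hence $\mathrm{OPT}\le2MN$.

Conversely, consider a feasible subgraph of cost at most $gMN$. Select the labels whose label edges it contains. For each $e$ such that a heavy edge of the subgraph has an end in $I_e$, also select two labels that satisfy $e$. Each node lies in at most $D$ sets $I_e$, so each heavy edge adds at most $4D$ labels. In total, at most $gN$ labels are selected.

For every other edge $e=uv$, one of the required paths avoids $\Pi_e$ and therefore stays in $I_e$. It has the form $s_e,u,(u,\alpha),\ldots,(v,\alpha'),v,t_e$. The cost-1 edges between the labels of $u$ and $v$ form stars centred at labels of $v$, so $\alpha$ is mapped to $\alpha'$. Thus every edge of $J$ is satisfied by some pair of selected labels.

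Fewer than $N/4$ nodes have more than $4g$ selected labels, and they meet fewer than half of the edges. Choosing a random selected label at each node satisfies, in expectation, at least a $1/(32g^2)$ fraction of the edges. In the second case of Label Cover, this forces $g>2^{\gamma m/2}/6$.

It is therefore NP-hard to approximate within $2^{\gamma m/2}/12$. Given a large $\beta$, take the largest $m$ with $20\cdot15^{4m}\le\beta$. The gap is then at least $\beta^\epsilon$ for an absolute constant $\epsilon>0$. ■

## Appendix 1: An example for the remarks in Section 1

**Proposition 15** *For every square $k$ there is a complete graph with 2-metric costs, and two nodes $s,t$, such that $k$ openly disjoint $s,t$-paths cost more than $\sqrt k/2$ times as much as a cheapest simple subgraph with $k$ edge-disjoint $s,t$-paths.*

**Proof:** Let $k=q^2$. On a line, place $s$ and $k$ further nodes at position $0$, and place $t$ and $k$ further nodes at position $q+1$. Place $q$ *middle* nodes at each of the positions $1,\ldots,q$. The costs are the squared distances.

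Join $s$ and $t$ at no cost to the nodes at their own positions. Give each further node one edge to the adjacent position, spreading these edges evenly. Join consecutive middle positions completely. This simple graph has $k$ edge-disjoint $s,t$-paths and costs $k(q+1)$.

An $s,t$-path with $m$ middle nodes costs at least $(q+1)^2/(m+1)$. There are only $k$ middle nodes, so the average of $m$ over $k$ openly disjoint paths is at most one. By convexity, these paths cost at least $k(q+1)^2/2$. ■

## Appendix 2: Table of notation for Sections 3 and 4

| Meaning | Symbol |
|---|---|
| nodes within $i$ edges of $v$, each of cost at most $w$ | $N^i_w(v)$ |
| least $w$ with $u\in N^i_w(v)$ | $d_i(u,v)$ |
| class of terminal $s$; its largest requirement in the class | $K_s$; $k_s$ |
| cost of the $k_s$ cheapest edges at $s$ | $\sigma_s$ |
| ball of $s$; its radius; the active terminal assigned to $s$ | $B_s$; $\mu_s$; $p(s)$ |
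| first $j$ nodes of the list of $a$ | $\Gamma_j(a)$ |
| length and cost of the part of the list that is used | $q_a$, $\tau_a$ |
| cost threshold at which partners $a,b$ become close | $\ell(a,b)$ |
| cost threshold at which $a$ reaches $9K_a$ nodes | $\omega_a$ |
| largest cost threshold charged to $a$ | $\theta_a$ |
| reservoir and core of a far terminal | $U_a$, $Z(a)$ |
| graph after step (6); its union with $G$ | $H_0$; $\hat G$ |

## References

[1] N. Alon, "Explicit expanders of every degree and size," *Combinatorica* **41**, 447–463, 2021.

[2] N. Alon and F. R. K. Chung, "Explicit construction of linear sized tolerant networks," *Discrete Mathematics* **72**, 15–19, 1988.

[3] T. Andreae and H.-J. Bandelt, "Performance guarantees for approximation algorithms depending on parametrized triangle inequalities," *SIAM J. Discrete Math.* **8**, 1–16, 1995.

[4] A. Belgi and Z. Nutov, "Constant-factor approximations for minimum-cost $k$-connected spanning subgraphs," arXiv:2612.09940, 2026.

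[5] M. A. Bender and C. Chekuri, "Performance guarantees for the TSP with a parameterized triangle inequality," *Information Processing Letters* **73**, 17–21, 2000.

[6] T. Chakraborty, J. Chuzhoy and S. Khanna, "Network design for vertex connectivity," *Proc. 40th ACM STOC*, 167–176, 2008.

[7] J. Cheriyan, S. Vempala and A. Vetta, "Network design via iterative rounding of setpair relaxations," *Combinatorica* **26**, 255–275, 2006.

[8] J. Cheriyan and A. Vetta, "Approximation algorithms for network design with metric costs," *SIAM J. Discrete Math.* **21**, 612–636, 2007. Preliminary version in *Proc. 37th ACM STOC*, 2005.

[9] J. Chuzhoy and S. Khanna, "An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design," *Theory of Computing* **8**, 401–413, 2012.

[10] J. David and Z. Nutov, "Approximating survivable networks with $\beta$-metric costs," *J. Discrete Algorithms* **9**, 170–175, 2011.

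[11] U. Feige, "A threshold of $\ln n$ for approximating set cover," *Journal of the ACM* **45**, 634–652, 1998.

[12] L. Fleischer, K. Jain and D. P. Williamson, "Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems," *J. Computer and System Sciences* **72**, 838–867, 2006.

[13] M. Goemans, A. Goldberg, S. Plotkin, D. Shmoys, É. Tardos and D. Williamson, "Improved approximation algorithms for network design problems," *Proc. 5th ACM-SIAM SODA*, 223–232, 1994.

[14] K. Jain, "A factor 2 approximation algorithm for the generalized Steiner network problem," *Combinatorica* **21**, 39–60, 2001.

[15] S. Khuller and B. Raghavachari, "Improved approximation algorithms for uniform connectivity problems," *Journal of Algorithms* **21**, 434–450, 1996.

[16] G. Kortsarz, R. Krauthgamer and J. R. Lee, "Hardness of approximation for vertex-connectivity network design problems," *SIAM J. Computing* **33**, 704–720, 2004.

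[17] Z. Nutov, "Node-connectivity survivable network problems," in *Handbook of Approximation Algorithms and Metaheuristics*, 2nd edition, Ed. T. F. Gonzalez, Chapman & Hall/CRC, 2018.

[18] R. Raz, "A parallel repetition theorem," *SIAM J. Computing* **27**, 763–803, 1998.
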